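# On the Worst-Case Rate of Convergence of the Levenberg-Marquardt Method for Degenerate Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Levenberg-Marquardt method with line search that Yamashita and Fukushima applied to the linear complementarity problem (LCP). For a $P_0$ matrix, it is known to converge quadratically if it accumulates at a nondegenerate solution. We determine its worst-case local rate without nondegeneracy. For every LCP, once the residual is small, the iterates converge and their distance to the solution set is $O(1/k)$. For a $6\times6$ $P_0$ matrix, this order is attained in the worst case over initial points near a solution. For another such matrix, a single convergent sequence has distance of exact order $1/k^2$. A worst-case lower bound of order $1/k^2$ holds even for a symmetric positive semidefinite matrix. The results hold for all values of the line search parameters, although a local error bound is always satisfied.

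## 1 Introduction

Given an $n\times n$ matrix $M$ and a vector $q\in R^n$, the linear complementarity problem LCP$(M,q)$ asks for $x\ge0$ with $Mx+q\ge0$ and $x^T(Mx+q)=0$. Its solution set $X^*$ is the zero set of the mapping $H$ given by

$$H_i(x):=\psi(x_i,(Mx+q)_i),\qquad \psi(a,b):=\sqrt{a^2+b^2}-a-b,$$

where $\psi$ is the Fischer-Burmeister function. A solution is *nondegenerate* if $x_i+(Mx+q)_i>0$ for all $i$.

At a point $x$, the Levenberg-Marquardt method (LMM) takes a matrix $J$ in the generalized Jacobian $\partial H(x)$ and a parameter $\mu>0$, and solves

$$(J^TJ+\mu I)d=-J^TH(x). \tag{1}$$

It then searches along $d$ to reduce $\phi:=\frac12\|H\|^2$. Yamashita and Fukushima [16] proved that, for smooth equations and $\mu$ equal to the squared residual, a local error bound suffices for quadratic convergence. Every solvable LCP has such an error bound [8]. They deduced quadratic convergence when $M$ is a $P_0$ matrix and some accumulation point is a nondegenerate solution [16, Theorem 4.1].

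Fan and Yuan [7] extended the smooth theory to other powers of the residual. At degenerate solutions, LMM converges fast under a regularity condition that makes the solution isolated [5]. For solutions that are both degenerate and nonisolated, quadratic convergence has been obtained with piecewise smooth reformulations and inequality-constrained subproblems [4, 9]. Constrained subproblems also give order $1.5$ for the Fischer-Burmeister reformulation of KKT systems [2]. These results leave open the rate of the original algorithm.

On the negative side, Monteiro and Wright [13] showed that degeneracy rules out superlinear convergence for a class of interior-point methods. Lee and Wright [11] discuss the rejection of unit steps by proximal Newton methods under error bounds. Sublinear bounds are familiar from global complexity theory [3, 15], where no error bound is needed. We know of no earlier example in which LMM converges sublinearly to a solution of an LCP.

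Our aim is to show that, without nondegeneracy, even linear convergence can fail, and to find the exact worst-case rate. For $\mu=\|H(x)\|^\delta$ with $0<\delta<4$, that rate is $k^{-2/\delta}$. The choice in [16] is $\delta=2$. The cause of the slowdown is that $d$ can be longer than $\mathrm{dist}(x,X^*)$ by a factor of order $\mu^{-1/4}$.

Section 2 proves the upper bound for every LCP. Section 3 gives the matching lower bound, together with a weaker one that holds for every step size rule that stays in the initial level set. Section 4 constructs a single sublinearly convergent sequence. Section 5 treats a monotone problem.

## 2 An Upper Bound for LMM

Fix $\alpha,\beta,\gamma\in(0,1)$ and $\delta\in(0,4)$. For $\delta=2$, the following is the algorithm of [16, Sections 3 and 4].

**LMM with line search**

**Step 1:** If $H(x^k)=0$, keep $x^k$ fixed from now on. Otherwise solve (1) at $x^k$ with $\mu_k:=\|H(x^k)\|^\delta$ to get $d^k$.

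**Step 2:** If $\|H(x^k+d^k)\|\le\gamma\|H(x^k)\|$, put $t_k:=1$. Otherwise let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ with

$$\phi(x^k+td^k)-\phi(x^k)\le\alpha t\nabla\phi(x^k)^Td^k. \tag{2}$$

**Step 3:** Put $x^{k+1}:=x^k+t_kd^k$ and repeat.

We use three standard facts; see [14] and [6, Chapter 9].

**(P1)** The function $\psi$ is convex, positively homogeneous and Lipschitz. It is nonpositive for $a,b\ge0$, and $\frac12|\min\{a,b\}|\le|\psi(a,b)|\le4|\min\{a,b\}|$.

**(P2)** Row $i$ of any $J\in\partial H(x)$ is $(\xi-1)e_i^T+(\xi'-1)M_i$, where $(\xi,\xi')$ is a subgradient of the Euclidean norm at $(x_i,(Mx+q)_i)$.

**(P3)** We have $\nabla\phi(x)=J^TH(x)$. This gradient is globally Lipschitz, because $\nabla(\psi^2)$ is positively homogeneous of degree one and smooth off the origin.

The solution of (1) minimizes $\theta(d):=\|H(x)+Jd\|^2+\mu\|d\|^2$ and satisfies

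$$\nabla\phi(x)^Td=\theta(d)-\|H(x)\|^2\in[-\|H(x)\|^2,0]. \tag{3}$$

Hence a step that increases $\|H\|$ is never accepted, while (2) holds whenever

$$\|H(x+td)\|^2\le(1-2\alpha t)\|H(x)\|^2. \tag{4}$$

As in [16], we bound $\theta(d)$ by comparison with a step to a solution. We use a solution farther away than the nearest one, which makes the linearization error smaller.

**Lemma 2.1** *There are constants $\rho_0>0$ and $c_1\ge1$ such that, whenever $0<\|H(x)\|\le\rho\le\rho_0$, some $\bar x\in X^*$ satisfies*

$$\|\bar x-x\|\le c_1\rho,\qquad \|H(x)+J(\bar x-x)\|\le c_1\|H(x)\|^2/\rho\quad\forall J\in\partial H(x).$$

**Proof.** Put $y=Mx+q$, $I_1=\{i\mid x_i>2\rho\}$ and $I_2=\{i\mid y_i>2\rho\}$. By (P1), these sets are disjoint, $|y_i|\le2|H_i(x)|$ on $I_1$, and $|x_i|\le2|H_i(x)|$ on $I_2$. For the other indices, $|x_i|,|y_i|\le2\rho$.

Consider the following linear system in $\bar x$, where $\bar y=M\bar x+q$:

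$$\bar x_i\ge0=\bar y_i\ \ (i\in I_1),\qquad \bar y_i\ge0=\bar x_i\ \ (i\in I_2),\qquad \bar x_i=\bar y_i=0\ \ (\text{otherwise}).$$

Its solutions lie in $X^*$, and $x$ violates each constraint by at most $2\rho$. There are finitely many such systems, and an inconsistent one has a positive minimal violation. So the system is consistent if $\rho_0$ is small. By Hoffman's bound [10], the distance to its solution set is at most a constant times the violation. Thus it has a solution with $\|\bar x-x\|\le c\rho$, where $c$ depends only on $M$.

By (P2), component $i$ of $H(x)+J(\bar x-x)$ equals $(\xi-1)\bar x_i+(\xi'-1)\bar y_i$. It vanishes outside $I_1\cup I_2$. For $i\in I_1$, we have $0\le1-\xi\le y_i^2/(2x_i^2)$ and $0\le\bar x_i\le(1+c/2)x_i$, so its absolute value is at most $(1+c/2)H_i(x)^2/\rho$. The case $i\in I_2$ is symmetric. Summing over $i$ gives the result. □

The choice $\rho=\|H(x)\|$ recovers the error bound. Since $H$ is Lipschitz, $\|H(x)\|$ and $\mathrm{dist}(x,X^*)$ are within constant factors of each other when the former is small.

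**Lemma 2.2** *There are positive constants $\bar\varepsilon,c_2,c_3$ such that, if $\varepsilon_k:=\|H(x^k)\|\in(0,\bar\varepsilon]$, then*

$$\|d^k\|\le c_2\varepsilon_k\mu_k^{-1/4},\qquad t_k\ge c_3\sqrt{\mu_k},\qquad \varepsilon_{k+1}\le(1-c_3t_k)\varepsilon_k.$$

**Proof.** For small $\bar\varepsilon$, Lemma 2.1 applies with $\rho=\varepsilon_k\mu_k^{-1/4}=\varepsilon_k^{1-\delta/4}$. It gives

$$\theta(d^k)\le\theta(\bar x-x^k)\le2c_1^2\varepsilon_k^2\sqrt{\mu_k}.$$

This proves the first inequality and, by (3), $\nabla\phi(x^k)^Td^k\le-\varepsilon_k^2/2$. If $L_\phi$ is a Lipschitz constant of $\nabla\phi$, then (2) holds for all $t\le(1-\alpha)\varepsilon_k^2/(L_\phi\|d^k\|^2)$. This proves the second inequality. The third follows because either $\varepsilon_{k+1}\le\gamma\varepsilon_k$ or $\varepsilon_{k+1}^2\le(1-\alpha t_k)\varepsilon_k^2$. □

**Theorem 2.1** *For every $M$ and $q$, there are $\bar\varepsilon,C>0$ such that any sequence generated by LMM with line search from a point with $\|H(x^0)\|\le\bar\varepsilon$ converges to a solution, and*

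$$\mathrm{dist}(x^k,X^*)\le Ck^{-2/\delta}\quad\forall k\ge1.$$

**Proof.** We may assume that all $\varepsilon_k$ are positive. Lemma 2.2 gives $\varepsilon_{k+1}\le(1-c_3^2\varepsilon_k^{\delta/2})\varepsilon_k$, and hence

$$\varepsilon_{k+1}^{-\delta/2}\ge\varepsilon_k^{-\delta/2}+c_3^2\delta/2.$$

The rate follows from the error bound. For convergence we use the usual finite-length argument [1]. By Lemma 2.2,

$$\|x^{k+1}-x^k\|\le\frac{c_2}{c_3}\varepsilon_k^{-\delta/4}(\varepsilon_k-\varepsilon_{k+1})\le\frac{c_2}{c_3}\int_{\varepsilon_{k+1}}^{\varepsilon_k}s^{-\delta/4}\,ds,$$

which is summable because $\delta<4$. □

## 3 Sharpness of the Upper Bound

From now on $q=0$. Then $H(x)=Jx$, so $\theta(-x)=\mu\|x\|^2$. Writing $p:=x+d$, we obtain

$$\mu d=-J^TJp,\qquad \|d\|\le\|x\|,\qquad \|Jp\|\le\sqrt\mu\,\|x\|. \tag{5}$$

For fixed $\mu$, multiplying $x$ by a positive number multiplies $d$ by that number and leaves the step size unchanged. We may therefore rescale a point so that its residual is of order one.

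Below, $\nu$ is a small parameter that plays the role of $\mu^{1/4}$. The symbols $O$, $o$ and $\asymp$ (equality up to positive constant factors) refer to $\nu\to0$, uniformly under the stated hypotheses. The mapping $H$ is smooth near every iterate that we use, so $J$ is unique.

Write $x=(z,w,v_1,v_2,u)\in R^6$ with $u=(x_5,x_6)$, and define two matrices by

$$\begin{aligned}
M_Ax&:=(w+v_1+v_2,\ w,\ x_6-x_5,\ x_6-x_5,\ -x_6,\ 0)^T,\\
M_Bx&:=(w+v_1+v_2,\ w,\ x_6,\ x_5-x_6,\ x_5,\ 0)^T.
\end{aligned}$$

Both are upper triangular with nonnegative diagonal, and hence are $P_0$ matrices. The second is used in Section 4.

In either case, denote the third and fourth components by $\ell_1^Tu$ and $\ell_2^Tu$, and put

$$\sigma:=-\partial_a\psi(z,w+v_1+v_2),\qquad A_j:=-\partial_b\psi(v_j,\ell_j^Tu),$$

$$\omega:=Jp/\mu,\qquad m:=-\omega_1,\qquad c_0:=2-\sqrt2,\qquad \chi:=3+c_0^{-2}.$$

**Lemma 3.1** *Let $M$ be $M_A$ or $M_B$, and fix $K\ge1$. Suppose that $\nu z,w,\ell_1^Tu,\ell_2^Tu\in[1/K,K]$, $\|u\|\le K$, $x_6>0$, $|v_j|\le K\sqrt\nu$ and $0<\mu\le K\nu^4$. Then $p_w=O(\nu)$ and*

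$$\sigma=(1+o(1))\frac{w^2}{2z^2},\qquad A_j=(1+o(1))\frac{v_j^2}{2(\ell_j^Tu)^2}, \tag{6}$$

$$d_z=-\sigma m,\qquad d_u=A_1\omega_3\ell_1+A_2\omega_4\ell_2-\omega_5\nabla_uH_5, \tag{7}$$

$$\bigl(\sigma^2+(\chi+o(1))\mu\bigr)m=\sigma z-\sum_j(1+o(1))A_j\ell_j^Tp_u+O(\nu^3). \tag{8}$$

*If moreover $\eta:=\sum_jA_j|\ell_j^Tp_u|/(\sigma z)\le1/2$, then*

$$m=(1+\eta')\frac{\sigma z}{\sigma^2+\chi\mu}\asymp\nu^{-3},\qquad |\eta'|\le\eta+o(1),$$

$$\omega_{2+j}=(1+o(1))m,\qquad |p_{v_j}+\mu m|\le\eta\sigma z+o(\nu)\qquad(j=1,2).$$

**Proof.** Expanding the derivatives of $\psi$ gives (6). It also gives numbers $B_0,B_1,B_2=1+o(1)$ for which the first four rows of $Jp=\mu\omega$ read

$$\begin{aligned}
\mu m&=\sigma p_z+B_0(p_w+p_{v_1}+p_{v_2}),\\
p_w&=-\mu\omega_2/c_0,\\
p_{v_j}&=-(\mu\omega_{2+j}+A_j\ell_j^Tp_u)/B_j.
\end{aligned}$$

The sixth row of $J$ is zero. The equation $d=-J^T\omega$ therefore gives (7), together with

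$$c_0\omega_2=B_0m+d_w,\qquad B_j\omega_{2+j}=B_0m+d_{v_j}.$$

By (5), $d=O(1/\nu)$ and $\mu\omega=O(\nu)$. In particular $p_w=O(\nu)$. Substituting these relations and $p_z=z-\sigma m$ into the first row yields (8), where the coefficient of $\mu m$ is $1+B_0^2(c_0^{-2}+B_1^{-2}+B_2^{-2})$. The remaining claims follow from $\sigma z\asymp\nu$ and $\sigma^2+\chi\mu\asymp\nu^4$. □

For the rest of this section, let $M=M_A$. We use the orthonormal coordinates $y=(x_6-x_5)/\sqrt2$ and $s=(x_5+x_6)/\sqrt2$ for $u$. With $r=\|u\|$, we have $\ell_j^Tu=\sqrt2\,y$ and

$$H_5=r+\sqrt2\,y,\qquad \nabla_uH_5=(g_y,g_s):=(\sqrt2+y/r,\ s/r).$$

**Assumption 3.1** *The numbers $\tau>0$ and $\bar v\in[\nu,\sqrt\nu]$ and the point $x$ satisfy*

$$\nu z,\ w,\ y,\ v_1/\bar v,\ v_2/\bar v\in[1-\tau,1+\tau],\qquad |s|\le\tau\nu^2/\bar v^2, \tag{9}$$

*and one of the following holds:*

(a) *$1-\tau\le\mu/\nu^4\le1$;*

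(b) *$\bar v=\nu$ and $0<\mu\le\nu^4$.*

**Lemma 3.2** *There are absolute positive constants $\tau_0,\Lambda_*,c_4,c_5$ such that the following hold under Assumption 3.1, provided $\tau\le\tau_0$ and $\nu$ is small in terms of $\tau$. All implied constants are absolute.*

(i) *$d_s=-\Lambda s$ with $\Lambda\asymp\bar v^2/\nu^3$. In case (a), $\Lambda=(1+O(\tau))\Lambda_*\bar v^2/\nu^3$.*

(ii) *$\nu d_z$, $d_w$ and $d_{v_j}/\bar v$ are $O(1)$, and $d_y=O(1+\Lambda s^2)$.*

(iii) *Suppose that $D:=|d_s|\ge1$, and put $G(t):=t^2D^2/(1+tD)$. For $0\le t\le1$,*

$$c_4G(t)-c_5\nu t\le\|H(x+td)\|-(1-t)\|H(x)\|\le c_5(G(t)+\nu t). \tag{10}$$

*For $t\ge1$, we have $\|H(x+td)\|\ge c_4D-c_5$.*

**Proof.** Note that $|s|\le\tau$ and $\|H(x)\|\asymp H_5(x)\asymp1$. By (5),

$$g_yp_y+g_sp_s=O(\nu), \tag{11}$$

so $p_y=O(\nu+|s|/\nu)$. Since $A_j\asymp\bar v^2$, (9) gives $\eta=O(\nu+\tau)$. Thus all of Lemma 3.1 applies.

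Put $F=\sqrt2(A_1\omega_3+A_2\omega_4)$, so that $F\asymp\bar v^2/\nu^3\ge1/\nu$. By (7), $d_y=F-\omega_5g_y$ and $d_s=-\omega_5g_s$. By (11), $g_yd_y+g_sd_s=-H_5+O(\nu)$. Therefore $d_s=-\Lambda s$ with

$$\Lambda=\frac{\omega_5}{r}=\frac{g_yF+H_5+O(\nu)}{r(g_y^2+g_s^2)}.$$

In case (a), each of $r$, $g_y$, $A_j/\bar v^2$ and $\nu^3m$ is within $O(\tau)$ of an absolute positive constant, and $g_s=O(\tau)$. This proves (i). Part (ii) follows from (5), (11) and $p_w,p_{v_j}=O(\nu)$.

For (iii), we first show that $H_i(p)\le O(\nu)$ for $i\le4$. By (P1), it suffices to check that $p_y,p_z\ge-O(\nu)$. Since $\Lambda>1$, we have $g_sp_s\le0$, so (11) gives $p_y\ge-O(\nu)$. In case (a), $\sigma^2/(\sigma^2+\chi\mu)<1/2$, so $p_z=z-\sigma m>0$. In case (b), $A_j=O(\nu^2)$, so (8) gives $\sigma^2m\le\sigma z+O(\nu^3)$, that is, $p_z\ge-O(\nu)$.

By convexity, for $0\le t\le1$,

$$t(Jp)_i\le H_i(x+td)-(1-t)H_i(x)\le tH_i(p).$$

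Hence $H_i(x+td)=(1-t)H_i(x)+O(\nu t)$ for $i\le4$. For the fifth component and all $t\ge0$,

$$H_5(x+td)=(1-t)H_5(x)+E(t)+O(\nu t), \tag{12}$$

where

$$E(t)=\sqrt{(r+td_\parallel)^2+t^2d_\perp^2}-(r+td_\parallel)$$

and $d_\parallel,d_\perp$ are the components of $d_u$ along and across $u$.

By (ii), $\|d_u\|=O(D)$ and $|sd_y|=O(1/\Lambda+\tau^2)D$. Thus $|d_\perp|=|yd_s-sd_y|/r\asymp D$. Considering small and large $tD$ separately, we get $E(t)\asymp G(t)$. Finally, $H_6(x+td)$ is zero when $tD$ is below an absolute constant and is $O(tD)$ otherwise, so it is $O(G(t))$.

The upper bound in (10) now follows from the triangle inequality. The lower bound follows by taking the inner product with $H(x)/\|H(x)\|$, whose sixth entry is zero. The claim for $t\ge1$ follows from (12), since then $G(t)\ge tD/2$. □

The next theorem rests on the following observation. A step of size $t$ multiplies $s$ by $1-t\Lambda$. If $1/\Lambda$ lies between two consecutive powers of $\beta$, well away from both, no trial step brings $s$ close to zero. Then (10) keeps all steps short.

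**Theorem 3.1** *Consider LCP$(M_A,0)$. There is $c>0$ such that, for every sufficiently small $\varepsilon>0$, there is a nonempty open set of initial points with $\|x^0\|=O(\varepsilon^{1-\delta/4})$ from which LMM with line search satisfies*

$$\varepsilon/2\le\|H(x^k)\|\le\varepsilon\qquad\text{for all }k\le c\,\varepsilon^{-\delta/2}.$$

*Consequently, for every sufficiently small neighborhood $U$ of the solution $0$,*

$$\sup_{x^0\in U}\mathrm{dist}(x^k,X^*)\asymp k^{-2/\delta}\qquad(k\to\infty).$$

**Proof.** Put $\nu=\varepsilon^{\delta/4}$ and $\Lambda_0=\Lambda_*\bar v^2/\nu^3$. We shall choose $\bar v$ so that $\Lambda_0=\beta^{j+1/2}$ for an integer $j$. Fix $\tau\le\tau_0$ so small that Lemma 3.2 gives $\beta^{1/4}\le\Lambda/\Lambda_0\le\beta^{-1/4}$ in case (a).

Consider one iteration under Assumption 3.1 (a), with $D$ large. The accepted step $t$ does not increase the residual. So (10) gives $tD^2=O(1+tD)$, and hence $tD^2=O(1)$. In particular $t<1$.

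Conversely, suppose that $t'D^2$ is below a suitable constant depending on $\alpha$. Then (10) gives

$$\|H(x+t'd)\|\le\bigl(1-(1+\alpha)t'/2\bigr)\|H(x)\|,$$

which implies (4) because $t'$ is small. Since $t/\beta$ was rejected, $tD^2$ is also bounded below.

Put $\zeta=t\Lambda$ and $Y=\Lambda_0s^2$, so that $\zeta Y=tD^2\Lambda_0/\Lambda$. We have shown that

$$c_6\le\zeta Y\le c_7,$$

where $c_6,c_7>0$ depend only on $\alpha$ and $\beta$. Since $t$ is a power of $\beta$, we also have $\zeta\notin(\beta^{1/4},\beta^{-1/4})$. Define

$$Y_-:=\min\{1,\ c_6(\beta^{1/4}+\beta^{-1/4}-2)\},\qquad Y_+:=\max\{2,\ c_7^2/Y_-\},$$

and suppose that $Y\in[Y_-,Y_+]$. The next value of $Y$ is

$$Y'=(1-\zeta)^2Y=(\zeta+\zeta^{-1}-2)\,\zeta Y\ge Y_-.$$

If $\zeta\le2$, then $Y'\le Y$. Otherwise $Y'\le\zeta^2Y\le c_7^2/Y_-$. Thus $Y'\in[Y_-,Y_+]$.

Now put $\lambda=\min\{1,\tau^2\Lambda_*/Y_+\}$, and choose $\bar v^2\in[\beta\lambda\nu,\lambda\nu]$ so that $\Lambda_0$ has the required form. Then $Y\in[Y_-,Y_+]$ implies the bound on $s$ in (9). It also implies $D^2\asymp\Lambda_0\asymp\nu^{-2}$, so $D$ is indeed large and $t=O(\nu^2)$. By Lemma 3.2, one iteration changes the residual and each of the first five quantities in (9) by $O(\nu^2)$.

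Take any point at which those five quantities lie in $(1-\tau/2,1+\tau/2)$ and $Y\in(1,2)$. Let $x^0$ be a positive multiple of it with $(1-\tau/8)\varepsilon<\|H(x^0)\|<\varepsilon$. Such points form an open set, and $\|x^0\|=O(\varepsilon/\nu)$.

While the residual stays above $(1-\tau/4)\varepsilon$, we have $1-\tau\le\mu_k/\nu^4\le1$. By induction, this residual bound, Assumption 3.1 (a) for the rescaled iterates, and $Y\in[Y_-,Y_+]$ all persist for $c\nu^{-2}$ iterations, for some $c>0$. This proves the first claim. The second follows by taking $\varepsilon=(c/k)^{2/\delta}$ and using Theorem 2.1. □

That proof used the discreteness of backtracking. The next bound does not. It covers exact line searches, the usual nonmonotone ones, and arbitrary small parameters.

**Theorem 3.2** *Consider LCP$(M_A,0)$. There is an absolute constant $c>0$ with the following property. For every sufficiently small $\bar\mu>0$ and every $\varepsilon>0$, there is $x^0$ with $\|H(x^0)\|=\varepsilon$ and $\|x^0\|=O(\varepsilon\bar\mu^{-1/4})$ such that any sequence $x^{k+1}=x^k+t_kd^k$, with $d^k$ given by (1) and*

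$$0<\mu_k\le\bar\mu,\qquad t_k\ge0,\qquad \phi(x^k)\le\phi(x^0)\qquad\forall k,$$

*satisfies $\|H(x^k)\|\ge\varepsilon/2$ for all $k\le c\bar\mu^{-1/4}$.*

**Proof.** Put $\bar v=\nu=\bar\mu^{1/4}$ and $\tau=\tau_0$. Up to scaling, start at $\nu z=w=y=v_j/\nu=1$ and $s=\tau/2$.

Suppose that (9) and $s\ge\tau/4$ hold at $x^0,\dots,x^{N-1}$. At these points, Assumption 3.1 (b) holds and $\Lambda\asymp D\asymp1/\nu$. Since the residual stays bounded, Lemma 3.2 (iii) gives $t_k\le1$ and $G(t_k)=O(1)$. Hence $t_kD=O(1)$, and

$$\|H(x^{k+1})\|-\|H(x^k)\|\ge-Ct_k+c't_k^2/\nu^2$$

with absolute constants $C,c'>0$.

Let $T=\sum_{k<N}t_k$. Summation and the Cauchy-Schwarz inequality give $0\ge-CT+c'T^2/(N\nu^2)$, so $T=O(N\nu^2)$. By Lemma 3.2, $s$ and the first five quantities in (9) have moved by $O(T/\nu)=O(N\nu)$. The induction therefore continues while $N\le c/\nu$. During this time the rescaled residual falls by at most $CT=O(\nu)$. □

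For $\mu_k=\|H(x^k)\|^2$ we may take $\bar\mu=\varepsilon^2$. So no such step size rule has a worst-case rate better than $1/k^2$.

## 4 A Sublinearly Convergent Sequence

In Section 3, the initial point depended on the number of iterations. We now construct one sequence that is slow forever. Its sixth coordinate jumps back and forth between the two ends of an interval, and every longer trial step leaves that interval. The following lemma identifies the step size in this situation.

**Lemma 4.1** *Let $q=0$, and let $H$ be smooth near $x$. Suppose that $\|H(x)\|\asymp1$, $x=O(1/\nu)$ and $\mu=O(\nu^4)$. Let $t\asymp\nu$ be a power of $\beta$, and suppose that each index $i$ is of one of the following types:*

(a) *$x_i\asymp1/\nu$, $(Mx)_i=O(1)$ and $(Md)_i=O(1)$;*

(b) *$H_i$ is affine on the segment from $x$ to $x+\sqrt\nu\,d$;*

(c) *$H_i(x)=O(\nu)$ and $H_i(x+td)=O(\nu)$.*

*Suppose also that, for a constant $c>0$ and an index $j$ of type (c),*

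$$\min\{(x+t'd)_j,\ (M(x+t'd))_j\}\le-ct'/t\qquad\forall t'\in[t/\beta,1]. \tag{13}$$

*Then, for small $\nu$, Step 2 selects the step size $t$.*

**Proof.** The second derivative of $t'\mapsto\psi(a+t'a',b+t'b')$ is

$$(ab'-ba')^2/\|(a+t'a',b+t'b')\|^3.$$

For an index of type (a) and $t'\le\sqrt\nu$, this is $O(\nu)$ by (5). Since $Jp=O(\nu)$, indices of types (a) and (b) satisfy $H_i(x+t'd)=(1-t')H_i(x)+O(\nu t')$ for $t'\le\sqrt\nu$. It follows that

$$\|H(x+td)\|^2=(1-t)^2\|H(x)\|^2+O(\nu^2),$$

which implies (4).

For $t/\beta\le t'\le\sqrt\nu$, (13) and (P1) give

$$\|H(x+t'd)\|^2\ge\|H(x)\|^2-O(\sqrt\nu)+c^2/4.$$

For $t'>\sqrt\nu$, they give $|H_j(x+t'd)|\ge c\sqrt\nu/(2t)\to\infty$. So every trial step longer than $t$ increases the residual. □

The initial point will come from a topological argument, a simple case of the method of covering relations [17].

**Lemma 4.2** *Let $Q=\prod_i[l_i,l_i']$ be a box in $R^N$, and let $f_k:Q^{k+1}\to R^N$, $k\ge0$, be continuous. Suppose that component $i$ of $f_k(\xi^0,\dots,\xi^k)$ is at most $l_i$ when $\xi_i^k=l_i$, and at least $l_i'$ when $\xi^k_i=l_i'$. Then some sequence in $Q$ satisfies $\xi^{k+1}=f_k(\xi^0,\dots,\xi^k)$ for all $k$.*

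**Proof.** The Poincaré-Miranda theorem [12] gives a zero of a continuous map on a box if each component has opposite weak signs on the corresponding pair of faces. Fix $K$ and $\xi^K\in Q$, and apply it to $(f_k-\xi^{k+1})_{k<K}$ on $Q^K$. Then let $K\to\infty$ along a diagonal subsequence. □

**Theorem 4.1** *For LCP$(M_B,0)$, LMM with line search generates, from a suitable initial point, a sequence that converges to the solution $0$ and satisfies*

$$\mathrm{dist}(x^k,X^*)\asymp k^{-4/\delta},\qquad \|x^k\|\asymp k^{1-4/\delta}\qquad(k\to\infty).$$

**Proof.** We prescribe the step sizes, find a sequence that uses them, and then check that Step 2 selects them. Write $u=(h,a)$, so that $\ell_1^Tu=a$ and $\ell_2^Tu=h-a$.

*Constants.* Put $\kappa=\delta/4$ and $f(Z)=2Z^3/(1+4\chi Z^4)$. Define $Z_*>0$ by $1+4\chi Z_*^4=1/(1-\kappa)$, and put $V_*=f(Z_*)/\kappa$. Let $I\subset(0,\infty)$ be a compact interval, with $Z_*$ in its interior, on which $2/3\le f/f(Z_*)\le3/2$. Put

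$$b_+=\frac{1-\beta}4,\qquad \vartheta=\frac{b_+^2}{48},\qquad b_-=\sqrt{\frac{\beta\vartheta}{24}},$$

$$Q=I\times[V_*/2,2V_*]^2\times[b_-,b_+].$$

We shall choose first a large $L$ and then a small $\varepsilon_0$. Put $T=2\vartheta L^3/(f(Z_*)V_*^2)$ and $N_L=(1+c_0^2+c_0^2L^2)^{1/2}$. Define recursively

$$\nu_k=(N_L\varepsilon_k)^\kappa,\qquad \varepsilon_{k+1}=(1-t_k)\varepsilon_k,$$

where $t_k$ is the power of $\beta$ in $(\beta T\nu_k,T\nu_k]$. Since $\varepsilon_{k+1}^{-\kappa}-\varepsilon_k^{-\kappa}\asymp1$ and $\nu_{k+1}\le(1-\kappa t_k)\nu_k$, we have

$$\varepsilon_k\asymp k^{-1/\kappa}\quad(k\to\infty),\qquad \sum_kt_k\nu_k\le\nu_0/\kappa. \tag{14}$$

Below, $o(1)$ refers to $\varepsilon_0\to0$ with $L$ fixed, uniformly in $k$.

*Coordinates.* At stage $k$, we describe $(z,v_1,v_2,a)$ by $\xi=(Z,V_1,V_2,b)$, where

$$Z=\frac{\nu_kz}{\varepsilon_k},\qquad V_j=\frac{v_j}{\nu_k\varepsilon_k},\qquad b=\begin{cases}a/(L\varepsilon_k)&k\text{ even},\\ 1-a/(L\varepsilon_k)&k\text{ odd}.\end{cases}$$

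Given arbitrary $\xi^0,\xi^1,\ldots\in Q$, define points $x^k$ as follows. The entries $z,v_1,v_2,a$ are read off from $\xi^k$. We set $w^0=\varepsilon_0$ and $h^0=L\varepsilon_0$, and take $w^{k+1}$ and $h^{k+1}$ from $x^k+t_kd^k$.

Rows 2 and 5 of $Jp$ are $-c_0p_w$ and $-c_0p_h$. By (5), $w^k/\varepsilon_k$ and $h^k/(L\varepsilon_k)$ therefore change by $O(t_k\nu_k)$ per step, as long as they are near $1$. By (14) and induction, both equal $1+o(1)$ for all $k$. Hence

$$\|H(x^k)\|=(1+o(1))N_L\varepsilon_k,\qquad \mu_k=(1+o(1))\nu_k^4.$$

Let $f_k(\xi^0,\dots,\xi^k)=(Z',V_1',V_2',b')$ be the stage $k+1$ coordinates of $x^k+t_kd^k$. This map is continuous.

*Behavior on the faces of $Q$.* Apply Lemma 3.1 to $x=x^k/\varepsilon_k$, with $\nu=\nu_k$ and $t=t_k$. By (5), $|\ell_j^Tp_u|\le2z$. Thus

$$\eta\le2(A_1+A_2)/\sigma=O(L^{-2}).$$

Here and below, the constant in $O(L^{-2})$ depends only on $\beta$ and $\delta$. We have

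$$Z'=Z(1-t)^{\kappa-1}(1+td_z/z),\qquad V_j'=\bigl((1-t)V_j+tp_{v_j}/\nu\bigr)(1-t)^{-1-\kappa}.$$

Lemma 3.1 gives $\nu^3m=f(Z)+O(L^{-2})+o(1)$, and therefore

$$\frac{Z'-Z}{t}=Z\Bigl(1-\kappa-\frac1{1+4\chi Z^4}\Bigr)+O(L^{-2})+o(1),$$

$$\frac{V_j'-V_j}{t}=\kappa V_j-f(Z)+O(L^{-2})+o(1).$$

Each main term is strictly negative on the corresponding lower face of $Q$ and strictly positive on the upper face. These signs persist for large $L$ and small $\varepsilon_0$.

Next, $d_a=A_1\omega_3-A_2\omega_4$ by (7). Using (6) and the choice of $T$, we obtain

$$b'=1-b-\vartheta\Bigl(\frac{\lambda}{b^2}-\frac{\lambda'}{(1-b)^2}\Bigr)+o(1).$$

Here $\lambda$ and $\lambda'$ are, in some order, the two numbers

$$\frac{t}{T\nu}\cdot\frac{\nu^3m}{f(Z_*)}\cdot\frac{V_j^2}{V_*^2}\in[\beta/12,\,12].$$

At $b=b_-$, this gives $b'\le-1+48\vartheta+o(1)<b_-$. At $b=b_+$, it gives $b'\ge3/4-b_+-o(1)>b_+$. Lemma 4.2 now provides a sequence in $Q$ for which $x^{k+1}=x^k+t_kd^k$ for all $k$.

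*The line search.* We apply Lemma 4.1 to $x^k/\varepsilon_k$. Index 1 is of type (a), indices 2 and 5 are of type (b), and indices 3, 4 and 6 are of type (c).

Since $b$ and $b'$ are at most $b_+$, we have $t|d_a|\ge L(1-2b_+-o(1))$. The sign of $d_a$ is positive for even $k$ and negative for odd $k$. Along the trial steps, $h$ is at most $L(1+o(1))$. So for $t/\beta\le t'\le1$, the trial value of $h-a$ (for even $k$) or of $a$ (for odd $k$) is at most

$$L(1+o(1))-\frac{t'}tL(1-2b_+-o(1))\le-\frac{L(1-\beta)}4\cdot\frac{t'}t.$$

This is (13) with $j=4$ or $j=3$. Hence the algorithm generates $\{x^k\}$.

Finally, $\|H(x^k)\|\asymp\varepsilon_k$ and $\|x^k\|\asymp\varepsilon_k/\nu_k$, so (14) gives the stated rates. □

## 5 Application to the Monotone Linear Complementarity Problem

The matrices $M_A$ and $M_B$ are not positive semidefinite. In this section, we apply Lemma 4.1 to the optimality conditions of a nonnegative least squares problem. Let $M_C:=R^TR$, where the $3\times6$ matrix $R$ is given by

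$$Rx=(y_5,y_6,h):=(x_5-2x_1+x_2,\ \ x_6-2x_3+x_4,\ \ 2x_1-x_2+2x_3-x_4).$$

Then $x_5+x_6=h+y_5+y_6$ and

$$y:=M_Cx=\bigl(2(h-y_5),\ y_5-h,\ 2(h-y_6),\ y_6-h,\ y_5,\ y_6\bigr)^T.$$

Let $\Pi$ be the orthogonal projector onto $\ker M_C$. This kernel has the orthonormal basis

$$\frac{(1,2,0,0,0,0)}{\sqrt5},\qquad\frac{(0,0,1,2,0,0)}{\sqrt5},\qquad\frac{(2,-1,-2,1,5,-5)}{\sqrt{60}}. \tag{15}$$

**Lemma 5.1** *Suppose that $x>0$, $x=O(1/\nu)$, $y_i=O(\nu x_i)$ for all $i$, and $\hat\mu:=\mu/\nu^4\asymp1$. Put $\Omega=\mathrm{diag}(y_i^2/(2\nu^2x_i^2))$ and $S=\Pi\Omega\Pi$. Then*

$$Rp=O(\nu),\qquad \nu p=\hat\mu(S^2+\hat\mu I)^{-1}\Pi(\nu x)+O(\nu).$$

**Proof.** We have $J=-\nu^2\Omega'-BM_C$ with diagonal matrices $\Omega'=\Omega+O(\nu^2)$ and $B=I+O(\nu)$. By (5), $g:=Jp=O(\nu)$ and $p,d=O(1/\nu)$. Hence $M_Cp=O(\nu)$, so $Rp$ and $(I-\Pi)p$ are $O(\nu)$. It follows that $\Pi g=-\nu^2Sp+O(\nu^2)$.

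The equation $\mu d=\nu^2\Omega'g+M_CBg$ gives $M_Cg=O(\nu^2)$, and so $(I-\Pi)g=O(\nu^2)$. Applying $\Pi$ to the same equation now yields

$$\mu\Pi(p-x)=-\nu^4S^2p+O(\nu^4).$$

Solving for $\Pi p$ proves the lemma. □

**Theorem 5.1** *Consider LCP$(M_C,0)$. There is $c>0$ such that, for every sufficiently small $\varepsilon>0$, there is an initial point with $\|x^0\|=O(\varepsilon^{1-\delta/4})$ from which LMM with line search satisfies*

$$\varepsilon/2\le\|H(x^k)\|\le2\varepsilon\qquad\text{for all }k\le c\,\varepsilon^{-\delta/4}.$$

**Proof.** Put $\nu=\varepsilon^{\delta/4}$, and divide all points by $\varepsilon/\sqrt{10}$. Then $\hat\mu=(\|H(x)\|/\sqrt{10})^\delta$.

Let $X=(1,2,3/2,3,0,0)^T/\sqrt2$, and let $\lambda>0$ be chosen below. We consider points with $x_5=a\in(0,1)$ at which

$$(\nu x,\ h,\ y_5/\nu,\ y_6/\nu)\ \text{ is within distance }\tau\text{ of }\ (X,1,\lambda,0). \tag{16}$$

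Let $a$ range over a compact subset of $(0,1)$, and let $\tau$ and $\nu$ be small. Then $x>0$ and $\|H(x)\|=\sqrt{10}\,h+O(\nu)$. Lemma 5.1 gives

$$\nu d_5=W(a)+O(\tau+\nu),\qquad W(a):=e_5^T(S_a^2+I)^{-1}X, \tag{17}$$

where $S_a=\Pi\,\mathrm{diag}\bigl(4,\frac14,\frac{16}9,\frac19,\frac{\lambda^2}{2a^2},0\bigr)\Pi$.

In the basis (15), $X=\sqrt{5/2}\,(1,3/2,0)^T$ and

$$S_a=\begin{pmatrix}1&0&\sqrt3/4\\0&4/9&-\sqrt3/9\\ \sqrt3/4&-\sqrt3/9&s(a)\end{pmatrix},\qquad s(a)=\frac{169}{432}+\frac{5\lambda^2}{24a^2}.$$

We use $(S_a^2+I)^{-1}=\mathrm{Im}\,(S_a-\mathrm iI)^{-1}$ and eliminate the first two coordinates. This shows that $W(a)$ is a positive constant times

$$\mathrm{Im}\,\frac{-49+11\mathrm i}{s(a)-\zeta}=\frac{11(s(a)-\mathrm{Re}\,\zeta)-49\,\mathrm{Im}\,\zeta}{|s(a)-\zeta|^2},\qquad \zeta=\mathrm i+\frac{3/16}{1-\mathrm i}+\frac{1/27}{4/9-\mathrm i}.$$

Since $\mathrm{Re}\,\zeta>0$ and $\mathrm{Im}\,\zeta>1$, the numerator vanishes at a value of $s$ greater than $4$. Put $\vartheta=(1-\beta)/8$, and choose $\lambda$ so that this value is $s(1-2\vartheta)$. Then $W$ is positive to the left of $1-2\vartheta$ and negative to the right. Moreover, $W(a)\to0$ as $a\to0$.

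Choose $T$ large, and then $a_*\in(0,\vartheta)$ small, so that

$$\vartheta+\beta TW(\vartheta)>1,\qquad 1-\vartheta+\beta TW(1-\vartheta)<0,\qquad a_*+TW(a_*)<1/2.$$

Let $t$ be the power of $\beta$ in $(\beta T\nu,T\nu]$. Put $I_k=[a_*,\vartheta]$ for even $k$ and $I_k=[1-2\vartheta,1-\vartheta]$ for odd $k$. By (17), we can fix $\tau$ so that, for small $\nu$ and under (16), the update $x_5\mapsto x_5+td_5$ sends the two endpoints of $I_k$ to opposite sides of $I_{k+1}$. We may also assume that $|x_5+x_6-1|\le\vartheta/2$.

For $a\in I_0$, let $x^0(a)$ be the point with $Rx=(\nu\lambda,0,1)$ and $x_5=a$ whose components along the first two vectors in (15) are those of $X/\nu$. Then $\nu x^0(a)=X+O(\nu)$. Iterate with the fixed step size $t$.

As long as (16) holds and $x_5^k\in I_k$, we have $\nu d=O(1)$ and $Rd=-Rx+O(\nu)$. So the vector in (16) moves by $O(\nu)$ per step, and (16) persists for $c/\nu$ such steps.

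We claim that, for each $k\le c/\nu$, there is a closed interval of values $a$ on which $x_5^j\in I_j$ for all $j\le k$, and on which $x_5^k$ takes every value in $I_k$. This is clear for $k=0$. If it holds for $k$, then the continuous function $x_5^{k+1}(a)$ takes values on both sides of $I_{k+1}$. It therefore maps a closed subinterval onto $I_{k+1}$, which proves the claim.

Take $a$ in the last of these intervals. In Lemma 4.1, indices 1 to 4 are of type (a), and indices 5 and 6 are of type (c). In each step, one of $x_5,x_6$ decreases by at least $1-4\vartheta$ from a value at most $1+\vartheta$. For $t'\ge t/\beta$, its trial value is at most

$$1+\vartheta-(t'/t)(1-4\vartheta)\le-3\vartheta\,t'/t.$$

Thus (13) holds, and the algorithm selects $t$ at each of these iterations. The bounds on the residual follow from (16). □

For the algorithm of [16], that is, for $\delta=2$, the behavior of $\mathrm{dist}(x^k,X^*)$ on LCPs with a $P_0$ matrix can now be summarized as follows.

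(a) Near a nondegenerate solution, the convergence is quadratic [16].

(b) Near an arbitrary solution, the worst case over initial points is $O(1/k)$, and this order is attained.

(c) Order $1/k^2$ occurs along a single sequence. It is also a worst-case lower bound for a symmetric positive semidefinite matrix.

We do not know whether the exponent $2$ in either part of (c) can be lowered. By Theorem 2.1, it cannot be lowered below $1$.

These lower bounds are due to the direction (1) rather than to the merit function. Indeed, Lemma 2.1 with $\rho=2c_1\|H(x)\|$ gives $\nabla\phi(x)^T(x-\bar x)\ge\frac12\|H(x)\|^2$ for small residuals. Hence $\|\nabla\phi(x)\|\ge\|H(x)\|/(4c_1^2)$, and steepest descent with Armijo's rule has a uniform local linear rate on the same problems.
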